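\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SF}{\mathcal{S_F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Optimal Best-Worst Inference Attacks in Vertical Federated Learning}
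\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertical federated logistic regression with $k$ classes is studied, in which the active party tries to recover the $d$ features of the passive party from the confidence scores. Rassouli, Varasteh and G\"und\"uz proved that their relaxed Chebyshev center attack, RCC2, has a mean square error (MSE) no larger than that of two simpler attacks. Here, RCC2 is compared with all attacks. For every model and every observed score, its worst-case MSE per feature is shown to be within $\frac{k-1}{4d}$ of the optimum, and the constant is sharp for every $k$. Next, this guarantee is shown to be the best that an efficient adversary can have: unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time attack reduces it by any constant factor. Finally, a new attack is given that comes within a factor $1+\epsilon$ of the optimum in time $(d/\epsilon)^{O(k)}$, up to a polynomial in the input length. It is thus fully polynomial for each fixed number of classes, and its exponent is nearly optimal under the exponential time hypothesis.
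\end{abstract}

\section{Introduction}
In vertical federated learning (VFL), parties that hold different features of the same individuals build a joint classifier. The \textit{active party} owns the labels and receives the \textit{confidence scores} of each prediction, whereas the \textit{passive party} only contributes features. The scores leak information about these features. Luo \textit{et al.} \cite{Luo} exploited this leakage by solving linear equations, and Jiang \textit{et al.} \cite{Jiang} by gradient inversion.

For logistic regression, Rassouli, Varasteh and G\"und\"uz \cite{RVG} noted that a score confines the passive party's features to a polytope, whose Chebyshev center is the \textit{best-worst}, i.e., minimax, estimate. As the polytope can have exponentially many vertices, they used two relaxations of this center. One is RCC1, a semidefinite relaxation due to Eldar, Beck and Teboulle \cite{Eldar}, and the other is their own RCC2. Their guarantee \cite[Theorem 1]{RVG} is
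\begin{equation}\label{old}
\MSE(\hat{\bX}_{\rm RCC2})\leq\MSE(\hat{\bX}_{{\rm half}^*})\leq\MSE(\hat{\bX}_{\rm half}),
\end{equation}
where the last two attacks are the center of the cube and its projection onto the solutions of the linear equations. This ranks three particular attacks. It does not tell the adversary how much is lost by the relaxation, and it does not tell the passive party whether a much stronger attack exists. Subsequent work has treated samples whose scores are unavailable \cite{Varasteh} and defenses that perturb the scores \cite{Privee}. To our knowledge, the two questions have remained unanswered.

Chebyshev centers have also been studied in their own right. Radii of polytopes are hard to compute \cite{GK} and to approximate \cite{Brieden}. For intersections of balls, Xia, Yang and Wang \cite{Xia} prove NP-hardness and an approximation bound for a convex relaxation. The hard sets in \cite{Brieden,Xia} are centrally symmetric, so their center is known and only their radius is hard to find. Such results do not limit an adversary, who needs only the center.

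This paper strengthens (\ref{old}) to a comparison with every attack, and determines when that comparison can be improved.
\begin{itemize}
\item With $k$ classes and $d$ passive features, the worst-case MSE of RCC2, and of RCC1, exceeds the optimum by at most $\frac{k-1}{4d}$ for every observed score (Theorem \ref{upper}). The constant is sharp for every $k$ (Proposition \ref{sharp}).
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time attack guarantees $(1-\epsilon)\frac{k-1}{4d}$, for any fixed $\epsilon>0$ (Theorem \ref{hard}). In this sense, RCC2 is an optimal efficient attack when $k$ is part of the input.
\item For fixed $k$, a new attack approaches the optimum in fully polynomial time (Theorem \ref{scheme}). Reaching the optimum exactly is NP-hard already for two classes (Proposition \ref{binary}).
\end{itemize}
The first result rests on the Shapley--Folkman principle that the loss from convexification is governed by the number of constraints; see \cite{AE,UB}. The other borrowed techniques are credited where they are used.

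Sections \ref{sm} and \ref{ps} set up the model and the performance measure, and Section \ref{pre} collects the tools. The three contributions are proved in Sections \ref{wb}, \ref{cb} and \ref{fk}, in this order. Section \ref{con} contains closing remarks.

\textbf{Notation.} Vectors and matrices are in bold, and $\bX,\bY,\bV,\mathbf{Z}$ are random vectors. We write $[n]\triangleq\{1,\ldots,n\}$, $\one$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, and $\bS\succeq0$ for a symmetric positive semidefinite matrix. A coordinate of a point of a cube is \textit{fractional} if it is not at an end of its range.

\section{System model}\label{sm}
We adopt the white-box model of \cite{RVG}. A sample consists of the active party's features $\bY$ and the passive party's features $\bX\in[0,1]^d$. The active party, also called the adversary, knows $\bY$ and all the model parameters, and it receives the $k$-dimensional score
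\[
\mathbf{c}=\operatorname{softmax}(\mathbf{W}_{act}\bY+\mathbf{W}_{pas}\bX+\bb_0).
\]
The softmax determines its argument exactly up to the addition of a multiple of $\one$. Hence, given $\bY$, observing $\mathbf{c}$ is equivalent to observing
\[
\bb=\bA\bX,
\]
where row $m\in[k-1]$ of $\bA$ is the difference of rows $m+1$ and $m$ of $\mathbf{W}_{pas}$. Every matrix with $k-1$ rows arises in this way. Throughout, $r\triangleq\operatorname{rank}(\bA)\leq k-1$.

\section{Problem statement}\label{ps}
An attack is a possibly randomized estimate $\hat{\bX}$ computed from what the adversary observes, and its MSE per feature is $\MSE(\hat{\bX})\triangleq\frac1d\E\|\bX-\hat{\bX}\|^2$. Let
\[
\mathcal{S}\triangleq\{\bx\in\mathbb{R}^d\mid\bA\bx=\bb\},\qquad \SF\triangleq\mathcal{S}\cap[0,1]^d.
\]
The adversary does not know the distribution of the features, so the conditional distribution of $\bX$ can be any distribution on $\SF$. The worst-case conditional MSE of an estimate $\bz$ is therefore $\err(\bz)/d$, where
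\[
\err(\bz)\triangleq\max_{\bx\in\SF}\|\bx-\bz\|^2.
\]
The minimizer of $\err$ is the Chebyshev center $\bx_{\rm C}$, and the minimum is denoted by $R^2$. For a randomized estimate, we set $\err(\mathbf{Z})\triangleq\max_{\bx\in\SF}\E\|\bx-\mathbf{Z}\|^2$, which is at least $\err(\E\mathbf{Z})\geq R^2$ by Jensen's inequality. The \textit{regret}
\[
\Reg(\bz)\triangleq\frac{\err(\bz)-R^2}{d}
\]
is thus the most that any other attack can gain over $\bz$ in worst-case MSE, for the given model and score.

In statements about running time, the input is a rational pair $(\bA,\bb)$ with $\SF\neq\emptyset$, and its length in bits is $n_{\rm in}$.

\section{Preliminaries}\label{pre}
We first recall the attacks of \cite{RVG}. The estimate $\hat{\bx}_{\rm half}$ is $\frac12\one$. The estimates $\hat{\bx}_{{\rm half}^*}$ and $\hat{\bx}_{\rm RCC2}$ are the projections of $\frac12\one$ onto $\mathcal{S}$ and $\SF$, respectively \cite[Remark 2]{RVG}. We abbreviate $\hat{\bx}_{\rm RCC2}$ to $\bp$. As the solution of a strictly convex quadratic program, $\bp$ is a piecewise affine function of $\bb$, and it can be computed exactly in polynomial time \cite{KTK}. Define
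\[
D(\bx)\triangleq\sum_{i=1}^dx_i(1-x_i)=\frac d4-\Big\|\bx-\frac12\one\Big\|^2.
\]
The optimality condition $(\bp-\frac12\one)^T(\bx-\bp)\geq0$ of the projection can be written as
\begin{equation}\label{proj}
\|\bx-\bp\|^2+D(\bx)\leq D(\bp),\qquad \bx\in\SF.
\end{equation}

The estimate $\hat{\bx}_{\rm RCC1}$ is the minimizer over $\bz\in\mathcal{S}$ of
\[
\err_1(\bz)\triangleq\max_{(\bx,\bS)\in\mathcal{T}}\big\{\|\bx-\bz\|^2+\Tr(\bS)\big\},
\]
where $\mathcal{T}$ consists of the pairs with $\bx\in\SF$, $\bS\succeq0$, $\bA\bS=\mathbf{0}$ and $\Sigma_{ii}\leq x_i(1-x_i)$ for all $i$.\footnote{The program in \cite[Proposition 2]{RVG} has variables $(\boldsymbol{\Delta},\mathbf{u})$ and uses a matrix $\mathbf{W}$ whose columns are an orthonormal basis of the null space of $\bA$. The substitution $\bx=\bA^+\bb+\mathbf{W}\mathbf{u}$, $\bS=\mathbf{W}(\boldsymbol{\Delta}-\mathbf{u}\mathbf{u}^T)\mathbf{W}^T$ gives the form used here.} The choice $\bS=\mathbf{0}$ shows that $\err\leq\err_1$.

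The function $\err(\bz)-\|\bz\|^2$ is a maximum of affine functions. Hence $\err$ is strongly convex with modulus 2, and
\begin{equation}\label{growth}
\err(\bz)\geq R^2+\|\bz-\bx_{\rm C}\|^2,\qquad\bz\in\mathbb{R}^d.
\end{equation}

The next lemma uses a standard random walk, known in survey sampling as the flight phase of the cube method \cite{DT}.
\begin{lemma}\label{walk}
Every $\bx\in\SF$ is the mean of a random vector $\bV\in\SF$ with at most $r$ fractional coordinates, whose distribution depends measurably on $\bx$. For every $\bz\in\mathbb{R}^d$,
\begin{equation}\label{var}
\E\|\bV-\bz\|^2\geq D(\bx)-\frac r4+\|\bx-\bz\|^2.
\end{equation}
In particular, an extreme point of $\SF$ has at most $r$ fractional coordinates.
\end{lemma}
\begin{proof}
For each $\mathcal{I}\subseteq[d]$ with $|\mathcal{I}|>r$, fix a nonzero null vector of $\bA$ supported in $\mathcal{I}$. Start at $\bx$. While the set $\mathcal{I}$ of fractional coordinates has more than $r$ elements, the line through the current point along the corresponding null vector meets the cube in a segment. Move to one of its two ends, with the probabilities that make the mean displacement zero. Each move shrinks $\mathcal{I}$, so the walk stops within $d$ moves, at a point $\bV$ with $\E\bV=\bx$ and $D(\bV)\leq r/4$. Since $D(\bV)=\one^T\bV-\|\bV\|^2$, we have $\E\|\bV-\bx\|^2=D(\bx)-\E D(\bV)$, which gives (\ref{var}). If $\bx$ is extreme, then $\bV=\bx$.
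\end{proof}

The last tool comes from complexity theory. A \textit{projection game} with alphabet $[q]$ is a bipartite multigraph without isolated vertices, in which each edge $e=(u,v)$, from left to right, carries a map $\pi_e:[q]\to[q]$. A labeling of the vertices by elements of $[q]$ satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The \textit{value} of the game is the largest fraction of edges satisfied by a labeling. By a \textit{formula} we mean a conjunction of clauses with at most three literals each.
\begin{lemma}[Moshkovitz and Raz \cite{MR}]\label{pcp}
For every fixed $\delta>0$, there are an integer $q$ and a deterministic polynomial-time algorithm that maps a formula with $\ell$ clauses to a projection game with alphabet $[q]$ and at most $\ell^{1+o(1)}$ edges. The value of the game is $1$ if the formula is satisfiable, and at most $\delta$ otherwise.
\end{lemma}
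The exponential time hypothesis (ETH) implies that satisfiability of formulas with $\ell$ clauses cannot be decided in deterministic time $2^{o(\ell)}$ \cite{IPZ}.

\section{White-box setting}\label{wb}
One might try to improve (\ref{old}) by placing another attack at its left end. This cannot be done. If $\bX$ is the constant vector $\bp$, then RCC2 makes no error, so an attack that is at least as good for every distribution must also return $\bp$. The comparison with arbitrary attacks is therefore made in the best-worst sense, for which the relaxed centers were designed.

\begin{theorem}\label{upper}
Let $j\in\{1,2\}$.
\begin{enumerate}
\item For every model and every observed score,
\begin{equation}\label{reg}
\Reg(\hat{\bx}_{{\rm RCC}j})\leq\frac{r}{4d}\leq\frac{k-1}{4d}.
\end{equation}
Moreover, the squared distance between any two of $\hat{\bx}_{\rm RCC1}$, $\hat{\bx}_{\rm RCC2}$ and $\bx_{\rm C}$ is at most $r/4$.
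\item For every distribution of $(\bY,\bX)$, there is a random vector $\bX'\in[0,1]^d$ with $\bA\bX'=\bA\bX$, and hence with the same scores, such that
\begin{equation}\label{bayes}
\MSE(\hat{\bX}_{{\rm RCC}j})\leq\frac{\E D(\hat{\bX}_{\rm RCC2})}{d}\leq\frac1d\E\|\bX'-\tilde{\bX}\|^2+\frac r{4d}
\end{equation}
for every attack $\tilde{\bX}$, including those that know the distribution of $(\bY,\bX')$.
\end{enumerate}
\end{theorem}
\begin{proof}
Every $(\bx,\bS)\in\mathcal{T}$ has $\Tr(\bS)\leq D(\bx)$, so (\ref{proj}) gives $\err_1(\bp)\leq D(\bp)$. As RCC1 minimizes $\err_1$, we obtain for both values of $j$
\begin{equation}\label{up}
\err(\hat{\bx}_{{\rm RCC}j})\leq\err_1(\hat{\bx}_{{\rm RCC}j})\leq D(\bp).
\end{equation}
Let $\bV$ be given by Lemma \ref{walk} for the point $\bp$. For every $\bz$,
\begin{equation}\label{low}
\err(\bz)\geq\E\|\bV-\bz\|^2\geq D(\bp)-\frac r4+\|\bp-\bz\|^2.
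\end{equation}
Thus $R^2\geq D(\bp)-r/4$, which together with (\ref{up}) proves (\ref{reg}). The two distances to $\bx_{\rm C}$ are bounded by (\ref{growth}) and (\ref{reg}). The third distance is bounded by setting $\bz=\hat{\bx}_{\rm RCC1}$ in (\ref{low}) and using (\ref{up}).

The first inequality in (\ref{bayes}) follows by taking expectations in (\ref{up}). For the second, given $(\bY,\bX)$, draw $\bX'$ from the distribution of the vector $\bV$ that corresponds to $\bb=\bA\bX$. Conditioned on $\bY$, $\bb$ and the attack's own randomness, $\tilde{\bX}$ is a constant and $\bX'$ still has this distribution. The second inequality in (\ref{low}) therefore applies, and taking expectations completes the proof.
\end{proof}

\begin{remark}
Inequality (\ref{bayes}) also covers attacks that process many i.i.d.\ predictions jointly, since conditioning on the other predictions does not change the distribution of $\bX'$. Also, by the first part and Minkowski's inequality, the values of $\sqrt{\MSE}$ for RCC1, RCC2 and the exact Chebyshev center differ by at most $\sqrt{r/(4d)}$ under every distribution. The closeness of RCC1 and RCC2 was observed experimentally in \cite{RVG}.
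\end{remark}

\begin{remark}
The other two attacks in (\ref{old}) have no comparable guarantee. For the single equation $x_1+\eta\sum_{i>1}x_i=0$ with $\eta>0$, we have $\SF=\{\mathbf{0}\}$. The regret of $\hat{\bx}_{\rm half}$ is $\frac14$, and that of $\hat{\bx}_{{\rm half}^*}$ tends to $\frac{d-1}{4d}$ as $\eta\to0$. For two classes, the first inequality in (\ref{old}) thus corresponds to a factor of at least $d-1$ in the largest possible regret.
\end{remark}

The constant in (\ref{reg}) cannot be lowered for either relaxation, whatever the rank.
\begin{proposition}\label{sharp}
For every $r\geq1$ and every even $m\geq2$, there is a pair $(\bA,\bb)$ with $r$ independent rows for which $\hat{\bx}_{\rm RCC1}=\hat{\bx}_{\rm RCC2}$, and the regret of this estimate is at least $(1-\frac1m)\frac r{4d}$.
\end{proposition}
\begin{proof}
First, let $r=1$. Put $\alpha=1-\frac1{2m}$, let $n>m$ be even, and consider
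\[
\alpha\sum_{i=1}^mx_i+\sum_{i=m+1}^{m+n}x_i=\alpha m.
\]
With $\mathbf{a}$ denoting the coefficient vector, the projection of $\frac12\one$ onto $\mathcal{S}$ is $\frac12\one-\theta\mathbf{a}$, where $\theta=\frac{n-\alpha m}{2(n+\alpha^2m)}\in(0,\frac12)$. It lies in the cube, so it equals $\bp$. The indicator vector $\mathbf{v}$ of $[m]$ is feasible, whence
\[
\err(\bp)\geq m\Big(\frac12+\theta\alpha\Big)^2\xrightarrow[n\to\infty]{}m-\frac12+\frac1{16m}.
\]
Fix $n$ so large that $\err(\bp)\geq m-\frac12$.

For $\bx\in\SF$, let $u=\frac1m\mathbf{v}^T\bx\in[0,1]$. The equation gives $\one^T\bx=m-1+\frac{1+u}2$. Among the points of the cube with this coordinate sum, the norm is largest at an extreme point, which has at most one fractional coordinate. Hence,
\[
\|\bx\|^2\leq m-1+\frac{(1+u)^2}4\leq m-\frac34+\frac{3u}4,
\]
and consequently
\[
\Big\|\bx-\frac3{8m}\mathbf{v}\Big\|^2=\|\bx\|^2-\frac{3u}4+\frac9{64m}\leq m-\frac34+\frac9{64m}.
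\]
This bounds $R^2$, and gives $\err(\bp)-R^2\geq\frac14(1-\frac1m)$.

For general $r$, take $r$ copies of the equation on disjoint sets of features. Then $\SF$ is a product, and both $\err(\bp)$ and $R^2$ are multiplied by $r$.

It remains to identify RCC1. As $m$ and $n$ are even, the features can be split into pairs with equal columns of $\bA$ and equal entries $p_i$ of $\bp$. Let $\bS$ be block diagonal, with the block $p_i(1-p_i)\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$ on each pair. Then $(\bp,\bS)\in\mathcal{T}$, so $\err_1(\bz)\geq\|\bp-\bz\|^2+D(\bp)$ for all $\bz$. By (\ref{up}), $\hat{\bx}_{\rm RCC1}=\bp$.
\end{proof}

\section{Computationally bounded adversary}\label{cb}
In the last proof, a small shift of the estimate along one group of features gains almost $r/4$. We now construct models with several such groups, one for each formula in a list. The gain is available in the group of a satisfiable formula, so an attack that realizes a part of it discloses information about which formula that is.

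Two known ideas are used. The encoding of a game by a quadratic function on a polytope goes back to Feige and Lov\'asz \cite{FL} and Bellare and Rogaway \cite{BR}, and was applied to norm maximization in \cite{Brieden}. Deciding satisfiability by pruning a short list of formulas is the method used for selective and membership comparable sets \cite{Selman,Ogihara}. The following lemma connects them with the location of the center, and loses only a factor $1-\epsilon$ against (\ref{reg}).

\begin{lemma}\label{select}
Fix $\epsilon\in(0,1)$, and let $s=\lceil5/\epsilon\rceil$ and $M=4s^2$. There is a deterministic polynomial-time algorithm which, given formulas $\varphi_1,\ldots,\varphi_M$ with at most $\ell$ clauses each, either reports correctly that none is satisfiable, or outputs a pair $(\bA,\bb)$ and $M$ disjoint groups of features with the following properties.
\begin{enumerate}
\item $\SF\neq\emptyset$, the rows of $\bA$ are independent, $r\leq\ell^{1+o(1)}$, and $d\leq5s^3r$.
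\item Let $\bz\in\mathbb{R}^d$, and let $m_1,\ldots,m_M$ be the averages of its entries over the groups. If $\varphi_i$ is the only satisfiable formula and $|m_i|=\min_{i'}|m_{i'}|$, then $\Reg(\bz)>(1-\epsilon)\frac r{4d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma \ref{pcp} with $\delta=\frac1{2s}$ to obtain games $G_1,\ldots,G_M$ with alphabet $[q]$. A \textit{branch} is a pair $\beta=(i,\sigma)\in[M]\times\{-1,1\}$. Its game is $G_\beta=G_i$ and its sign is $\sigma_\beta=\sigma$. The features, all of which range over $[0,1]$, are of three kinds.

\textit{Control features.} For each branch $\beta$ there is a feature $\lambda_\beta$, and for each vertex $w$ of $G_\beta$ there is a vector $\bmu_{\beta,w}$ of $q$ features. We impose
\begin{equation}\label{control}
\sum_\beta\lambda_\beta=1,\qquad\one^T\bmu_{\beta,w}=\lambda_\beta,\qquad
\mu_{\beta,v}(a')=\sum_{a:\,\pi_e(a)=a'}\mu_{\beta,u}(a),
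\end{equation}
where the last equation is for every edge $e=(u,v)$ of $G_\beta$ and every $a'\in[q]$. Let $C$ be the sum of $M$, the number of control features, and the number of equations in (\ref{control}). Define
\[
n\triangleq sC,\qquad P\triangleq2^qn,\qquad L\triangleq sP.
\]

\textit{Probe features.} For each game, form a list of $n$ edges by running cyclically through its edge set $\mathcal{E}$. Since $n\geq|\mathcal{E}|$, each edge appears at most $2n/|\mathcal{E}|$ times. Write $\bnu_{\beta,j}$ for $\bmu_{\beta,v}$, where $v$ is the right end of the $j$-th edge in the list of $G_\beta$. For each $j\in[n]$ and $\bchi\in\{-1,1\}^q$ there is a feature $h_{j,\bchi}$, with the equation
\begin{equation}\label{probe}
h_{j,\bchi}=\frac12+\frac12\bchi^T\sum_\beta\sigma_\beta\bnu_{\beta,j}.
\end{equation}
These $P$ features form the vector $\mathbf{h}$.

\textit{Group features.} For each $i\in[M]$ there is a vector $\mathbf{g}_i$ of $L$ features, which is the $i$-th group, with the single equation
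\begin{equation}\label{group}
\one^T\mathbf{g}_i=L\Lambda_i,\qquad\text{where }\Lambda_i\triangleq\lambda_{(i,1)}+\lambda_{(i,-1)}.
\end{equation}

Suppose that $\varphi_i$ is satisfiable, and fix a labeling that satisfies every edge of $G_i$. For either sign $\sigma$, put $\lambda_{(i,\sigma)}=1$, let $\bmu_{(i,\sigma),w}$ be the indicator vector of the label of $w$, and put $\mathbf{g}_i=\one$. Set all other control and group features to zero, and define the probes by (\ref{probe}). This gives two feasible points $\bx^+$ and $\bx^-$, whose probe vectors are binary and satisfy $\mathbf{h}^++\mathbf{h}^-=\one$.

The algorithm tests by linear programming whether (\ref{control})--(\ref{group}) have a solution in the cube. If they do not, no formula is satisfiable. If they do, it deletes the redundant equations and outputs the rest. Each probe occurs in exactly one equation, and there are at most $C\leq P/s$ other equations. Therefore,
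\begin{equation}\label{rank}
P\leq r\leq\Big(1+\frac1s\Big)P,\qquad d\leq C+P+ML\leq5s^3r.
\end{equation}
As $s$ and $q$ are constants, $P\leq\ell^{1+o(1)}$, and the first property follows.

From now on, let $\varphi_i$ be the only satisfiable formula. We first bound $R^2$ from above. Consider any point of $\SF$ and a branch with $\lambda_\beta>0$. Label the vertices $w$ of $G_\beta$ independently according to the probability vectors $\bmu_{\beta,w}/\lambda_\beta$. By (\ref{control}), the image under $\pi_e$ of the label of $u$ has the same distribution as the label of $v$, so the edge $e=(u,v)$ is satisfied with probability $\|\bmu_{\beta,v}/\lambda_\beta\|^2$. If $\beta$ belongs to an unsatisfiable formula, the average of this probability over the edges is at most $\delta$. Hence, the quantity
\[
Q_\beta\triangleq\frac1n\sum_{j=1}^n\|\bnu_{\beta,j}/\lambda_\beta\|^2
\]
is at most $2\delta=1/s$ for such a branch, and it is at most 1 for every branch. We can write
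\begin{align}
\Big\|\mathbf{h}-\frac12\one\Big\|^2&=\frac{2^q}4\sum_{j=1}^n\Big\|\sum_\beta\sigma_\beta\bnu_{\beta,j}\Big\|^2\label{h1}\\
&\leq\frac P4\sum_{\beta:\lambda_\beta>0}\lambda_\beta Q_\beta\label{h2}\\
&\leq\frac P4\Lambda_i+\frac P{4s},\label{h3}
\end{align}
where (\ref{h1}) uses $\sum_{\bchi}\bchi\bchi^T=2^q\mathbf{I}$, and (\ref{h2}) is Jensen's inequality with the weights $\lambda_\beta$. Note that $\bnu_{\beta,j}=\mathbf{0}$ when $\lambda_\beta=0$.

The group features lie in $[0,1]$ and sum to $L$, so their squares sum to at most $L$. By (\ref{group}) and $L=sP$,
\begin{equation}\label{g1}
\Big\|\mathbf{g}_i-\frac1{8s}\one\Big\|^2+\sum_{i'\neq i}\|\mathbf{g}_{i'}\|^2\leq L-\frac P4\Lambda_i+\frac P{64s}.
\end{equation}
Now take the estimate that equals $\frac12$ on the control and probe features, $\frac1{8s}$ on group $i$, and $0$ on the other groups. The control features contribute at most $\frac C4\leq\frac P{4s}$ to its squared error, and the terms in $\Lambda_i$ cancel between (\ref{h3}) and (\ref{g1}). Thus,
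\begin{equation}\label{Rup}
R^2<L+\frac{3P}{4s}.
\end{equation}

Next, let $\bz$ be as in the second property. Since $\|\mathbf{h}^+-\mathbf{h}^-\|^2=P$, one of $\mathbf{h}^\pm$ is at squared distance at least $P/4$ from the probe part of $\bz$. On the groups, by the Cauchy--Schwarz inequality, the squared distance from either of $\bx^\pm$ to $\bz$ is at least
\[
L(1-m_i)^2+L\sum_{i'\neq i}m_{i'}^2\geq L(1-2m_i+Mm_i^2)\geq L-\frac LM=L-\frac P{4s}.
\]
Therefore $\err(\bz)\geq L+\frac P4-\frac P{4s}$. Combining this with (\ref{Rup}) and (\ref{rank}) gives
\[
\err(\bz)-R^2>\frac P4\Big(1-\frac4s\Big)\geq\frac r4\cdot\frac{1-4/s}{1+1/s}\geq\frac r4\Big(1-\frac5s\Big)\geq(1-\epsilon)\frac r4.\qedhere
\]
\end{proof}

\begin{theorem}\label{hard}
Fix $\epsilon,\eta\in(0,1)$, and suppose that on every input an attack has regret at most
\begin{equation}\label{better}
(1-\epsilon)\frac{k-1}{4d}.
\end{equation}
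\begin{enumerate}
\item If it runs in deterministic polynomial time, then $\mathrm{P}=\mathrm{NP}$.
\item If it runs in randomized polynomial time, then $\mathrm{RP}=\mathrm{NP}$.
\item If it runs in deterministic time $n_{\rm in}^{O(k^{1-\eta})}$, then ETH fails.
\end{enumerate}
The same holds if (\ref{better}) is required only when $r=k-1$ and $d\leq c\,\epsilon^{-3}k$, for a suitable absolute constant $c$.
\end{theorem}
\begin{proof}
Assume first that the attack is deterministic. It can be used to delete one of any $M$ formulas without changing whether at least one of them is satisfiable. To do so, run the algorithm of Lemma \ref{select}. If it reports that no formula is satisfiable, delete any of them. Otherwise, regard its output as a model with $k=r+1$ classes, obtain the estimate $\bz$ of the attack, and delete a formula $\varphi_i$ with the smallest $|m_i|$. By the lemma and (\ref{better}), this is never the only satisfiable formula.

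Let $\varphi$ be a formula with $\ell$ clauses, and hence at most $3\ell$ variables. We maintain a list of fewer than $M$ formulas that contains a satisfiable one if and only if $\varphi$ is satisfiable. Initially, the list consists of $\varphi$. For each variable $\xi$ in turn, replace every member $\psi$ by the two formulas $\psi\wedge\xi$ and $\psi\wedge\neg\xi$. Then apply the deletion step to $M$ members at a time until fewer than $M$ remain. After the last variable, each member specifies a complete assignment, and we accept if one of these assignments satisfies $\varphi$.

This decides satisfiability with polynomial overhead and $O(M\ell)$ calls to the attack. All the formulas have at most $4\ell$ clauses, so each call has $n_{\rm in}\leq\ell^{O(1)}$ and $k\leq\ell^{1+o(1)}$. The first claim follows. Under the assumption of the third claim, the total time is $2^{\ell^{1-\eta+o(1)}}=2^{o(\ell)}$, which contradicts ETH.

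For a randomized attack $\mathbf{Z}$, clip the output to the cube, which does not increase its error. By Jensen's inequality, $\E\mathbf{Z}$ satisfies (\ref{better}). The average $\bar{\mathbf{Z}}$ of $K$ independent runs has $\E\|\bar{\mathbf{Z}}-\E\mathbf{Z}\|^2\leq\frac d{4K}$, and $\err$ is $2\sqrt d$-Lipschitz on the cube. Run the above procedure with $\epsilon/2$ in place of $\epsilon$, using $\bar{\mathbf{Z}}$ as the estimate. By Markov's inequality and the union bound, a polynomial $K$ ensures that, with probability at least $\frac23$, the realized estimates in all the calls satisfy (\ref{better}) with $\epsilon/2$. The procedure accepts only after finding a satisfying assignment, so its error is one-sided. This proves the second claim.

The last statement follows from the first property in Lemma \ref{select}.
\end{proof}

Since RCC2 runs in polynomial time, Theorems \ref{upper} and \ref{hard} together show that, unless $\mathrm{P}=\mathrm{NP}$, the least $\kappa$ for which a deterministic polynomial-time attack guarantees regret $\kappa\frac{k-1}d$ is exactly $\frac14$.

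\section{Fixed number of classes}\label{fk}
The models in Section \ref{cb} have many classes. When $k$ is fixed, Proposition \ref{sharp} still limits RCC1 and RCC2, but a different attack does better. Its main step is to find a feasible point that is almost farthest from a given estimate. We use dynamic programming on rounded data, as in approximation schemes for the knapsack problem \cite{IK}. The difficulty is that the point must satisfy the equations exactly, however thin $\SF$ is. This is handled by rescaling the features and then eliminating variables through a submatrix of largest determinant, a classical device for bounding coefficients.

\begin{lemma}\label{far}
Given a rational $\bz\in\SF$ and a rational $\gamma\in(0,\frac12]$, a point $\bx\in\SF$ with
\[
\|\bx-\bz\|^2\geq\err(\bz)-\gamma R^2
\]
can be found in time $(d/\gamma)^{O(k)}$ times a polynomial in the length of $(\bA,\bb,\bz,\gamma)$. The length of $\bx$ is polynomial in $n_{\rm in}$ and $\log(1/\gamma)$.
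\end{lemma}
\begin{proof}
By linear programming, find the range $[l_i,l_i+w_i]$ of each $x_i$ on $\SF$. Clearly $w_i\leq2R$. If all the $w_i$ vanish, return the only point of $\SF$. Otherwise, substitute the values of the constant coordinates, and write $x_i=l_i+w_iy_i$ for the remaining $n\leq d$ coordinates. Then $\SF$ corresponds to
\[
\mathcal{Y}=\{\by\in[0,1]^n\mid\bA'\by=\bb'\},
\]
where, after deletion of the redundant equations, $\bA'$ has $r'\leq r$ independent rows. Every coordinate attains both 0 and 1 on $\mathcal{Y}$. Averaging $2n$ points that attain these values gives a point $\by^\circ\in\mathcal{Y}$ with all coordinates in $[\frac1{2d},1-\frac1{2d}]$.

Up to a constant, $\|\bx-\bz\|^2$ equals $\sum_i\phi_i(y_i)$, where $\phi_i(t)\triangleq(l_i+w_it-z_i)^2$. Since $z_i\in[l_i,l_i+w_i]$,
\begin{equation}\label{lip}
|\phi_i'(t)|\leq2w_i^2\leq8R^2,\qquad t\in[0,1].
\end{equation}

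Among the at most $d^r$ sets of $r'$ columns of $\bA'$, choose a set $\mathcal{I}$ whose determinant is largest in absolute value, and let $\mathcal{J}$ be its complement. (If $r'=0$, then $\mathcal{I}=\emptyset$.) The equations become
\begin{equation}\label{basis}
\by_{\mathcal{I}}=\mathbf{f}-\bH\by_{\mathcal{J}},
\end{equation}
and by Cramer's rule all the entries of $\bH$ lie in $[-1,1]$. Put $\tau=\frac\gamma{16d}$ and $G=\lceil4d^2/\tau\rceil$. Let $\tilde{\bH}$ be obtained by rounding each entry of $\bH$ to the nearest multiple of $1/G$.

Call $\tilde{\bH}\by_{\mathcal{J}}$ the \textit{state} of a grid vector $\by_{\mathcal{J}}\in\{0,\frac1G,\ldots,1\}^{\mathcal{J}}$. The states, and all their partial sums over coordinates, belong to $G^{-2}\mathbb{Z}^{r'}\cap[-d,d]^{r'}$, which has at most $(2dG^2+1)^r$ elements. Process the coordinates in $\mathcal{J}$ one at a time, keeping for each partial sum only a partial vector with the largest objective. Within the claimed time, this yields for every attainable state a grid vector that maximizes $\sum_{i\in\mathcal{J}}\phi_i(y_i)$ among those with that state. Complete each of these vectors by the exact equations (\ref{basis}), discard those that leave the cube, and return the best of the rest. The bound on the length of the output is immediate from this description.

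To analyze the output, let $\by^*$ be a maximizer on $\mathcal{Y}$, and let $\by'=(1-\tau)\by^*+\tau\by^\circ$. The coordinates of $\by'$ lie in $[\frac\tau{2d},1-\frac\tau{2d}]$. Let $\tilde{\by}_{\mathcal{J}}$ be a grid vector nearest to $\by'_{\mathcal{J}}$, let $\hat{\by}_{\mathcal{J}}$ be the vector kept for its state, and let $\hat{\by}_{\mathcal{I}}$ be the completion of the latter. As the two states agree,
\[
\|\hat{\by}_{\mathcal{I}}-\by'_{\mathcal{I}}\|_\infty\leq\|(\bH-\tilde{\bH})(\hat{\by}_{\mathcal{J}}-\tilde{\by}_{\mathcal{J}})\|_\infty+\|\bH(\tilde{\by}_{\mathcal{J}}-\by'_{\mathcal{J}})\|_\infty\leq\frac{2d}G\leq\frac\tau{2d}.
\]
Hence $\hat{\by}$ lies in the cube and is not discarded. Its objective is at least that of $(\hat{\by}_{\mathcal{I}},\tilde{\by}_{\mathcal{J}})$, each coordinate of which is within $2\tau$ of the corresponding coordinate of $\by^*$. By (\ref{lip}), the loss is at most $16d\tau R^2=\gamma R^2$.
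\end{proof}

The new attack uses Lemma \ref{far} inside the averaging iteration of B\u{a}doiu and Clarkson \cite{BC} for smallest enclosing balls.
\begin{theorem}\label{scheme}
There is a deterministic attack which, for $\epsilon\in(0,\frac12]$, returns a point $\bz\in\SF$ with
\begin{equation}\label{approx}
\err(\bz)\leq(1+\epsilon)R^2
\end{equation}
in time $(d/\epsilon)^{O(k)}n_{\rm in}^{O(1)}$.
\end{theorem}
\begin{proof}
We may assume that $1/\epsilon$ is an integer. Let $K=64/\epsilon^2$, and let $\bx_1$ be an extreme point of $\SF$. For $t\geq1$, put $\bz_t=\frac1t\sum_{j\leq t}\bx_j$. For $t<K$, let $\bx_{t+1}$ be the point given by Lemma \ref{far} for $\bz_t$ and $\gamma=\epsilon/2$, and put $\rho_t=\|\bx_{t+1}-\bz_t\|^2$. The attack returns a $\bz_t$ with the smallest $\rho_t$. Each $\bz_t$ has length polynomial in $n_{\rm in}$ and $1/\epsilon$, so the running time is as stated.

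The sums $S_t\triangleq\sum_{j\leq t}\|\bx_j-\bz_t\|^2$ satisfy $S_1=0$ and $S_{t+1}=S_t+\frac t{t+1}\rho_t$. Since the mean minimizes the sum of squared distances,
\[
\sum_{t=1}^{K-1}\frac t{t+1}\rho_t=S_K\leq\sum_{j=1}^K\|\bx_j-\bx_{\rm C}\|^2\leq KR^2.
\]
The weights on the left add up to $K-\sum_{t=1}^K\frac1t\geq K-2\sqrt K=(1-\frac\epsilon4)K$. Hence the smallest $\rho_t$ is at most $R^2/(1-\frac\epsilon4)\leq(1+\frac\epsilon2)R^2$. By Lemma \ref{far}, $\err(\bz_t)\leq\rho_t+\frac\epsilon2R^2$, which proves (\ref{approx}).
\end{proof}

\begin{remark}
As $R^2\leq d/4$, using $\epsilon/d$ in place of $\epsilon$ gives regret at most $\frac\epsilon{4d}$, still in time $(d/\epsilon)^{O(k)}n_{\rm in}^{O(1)}$. For fixed $k$, this beats the largest regret of RCC1 and RCC2 by any prescribed factor in polynomial time. By the third part of Theorem \ref{hard}, the exponent $O(k)$ cannot be replaced with $O(k^{1-\eta})$ unless ETH fails.
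\end{remark}

Finally, the dependence on $\epsilon$ cannot be made polylogarithmic, even for binary classification.
\begin{proposition}\label{binary}
Unless $\mathrm{P}=\mathrm{NP}$, no deterministic attack achieves (\ref{approx}) for $k=2$ in time polynomial in $n_{\rm in}$ and $\log(1/\epsilon)$. In particular, computing $\bx_{\rm C}$ is NP-hard for $k=2$.
\end{proposition}
\begin{proof}
We rescale the cube to $[-1,1]^d$, which does not affect (\ref{approx}). For positive integers $a_1,\ldots,a_n$, let $g$ be the least absolute value of a signed sum $\pm a_1\pm\cdots\pm a_n$. Deciding whether $g=0$ is the NP-complete partition problem \cite{Karp}. Put $a_{n+1}=a_{n+2}=B\triangleq1+\sum_{i\leq n}a_i$; appending these two numbers does not change $g$. For the $d=n+3$ features $(y_0,\by)$, consider the equation
\[
\sum_{i=1}^{n+2}a_iy_i=\frac{1-y_0}4.
\]
Every extreme point has $y_0=\pm1$. Otherwise all the other coordinates would be $\pm1$, and an integer would lie in $(0,\frac12)$. It therefore suffices to examine the slices $y_0=1$ and $y_0=-1$, on which the right side is $\theta=0$ and $\theta=\frac12$, respectively.

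Let $f(u)\triangleq(1-u/B)^2$. We claim that the maximum of $\|\by\|^2$ on such a slice is $n+1+f(|g-\theta|)$. Note that $|g-\theta|$ is the distance from $\theta$ to the set of signed sums. At an extreme point of the slice, all the coordinates but one, say $y_i$, are $\pm1$. Rounding $y_i$ to the nearest sign produces a signed sum, so $B(1-|y_i|)\geq a_i(1-|y_i|)\geq|g-\theta|$, which gives the upper bound. To attain it, choose the first $n$ signs so that their signed sum is nearest to $\theta$, start from $(y_{n+1},y_{n+2})=(1,-1)$, and move the appropriate one of these two coordinates towards zero by $|g-\theta|/B$. Let $\by^*$ be this maximizer for $\theta=0$, and define
\[
\Phi\triangleq\|\by^*\|^2=n+1+f(g),\qquad t\triangleq\frac14\Big(f(g)-f\big(|g-\tfrac12|\big)\Big).
\]
On both slices, the largest squared distance from $(t,\mathbf{0})$ is $\Phi+(1-t)^2$. Hence $R^2\leq\Phi+(1-t)^2$. Also $R^2\leq d$, so an estimate $\bz$ that satisfies (\ref{approx}) with $\epsilon=\frac1{17dB^2}$ has
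\begin{equation}\label{near}
\err(\bz)\leq\Phi+(1-t)^2+\frac1{17B^2}.
\end{equation}

If $g=0$, then $t=\frac1{4B}-\frac1{16B^2}<\frac12$. The feasible points $(1,\pm\by^*)$ give $\err(\bz)\geq\Phi+(1-z_0)^2$. By (\ref{near}),
\[
z_0\geq t-\frac1{17B^2}>\frac1{4B}-\frac1{8B^2}.
\]
If $g\geq1$, then $0<-t=\frac1{4B}-\frac{4g-1}{16B^2}$, and $|y_i^*|=1-g/B$ for some $i\in\{n+1,n+2\}$. With $\mathbf{e}_i$ denoting the $i$-th unit vector, the points $(-1,\pm\by^*+\frac1{2B}\mathbf{e}_i)$ are feasible, and they give $\err(\bz)\geq\Phi+(1+z_0)^2$. By (\ref{near}),
\[
z_0\leq-t+\frac1{17B^2}<\frac1{4B}-\frac1{8B^2}.
\]
Thus $z_0$ decides whether $g=0$, and $\log(1/\epsilon)$ is polynomial in the length of the partition instance.
\end{proof}

\section{Conclusions}\label{con}
The guarantee of \cite{RVG}, which compares RCC2 with two simple attacks, has been strengthened to a sharp comparison with all attacks. The worst-case MSE of RCC2 is within $\frac{k-1}{4d}$ of the optimum for every observed score. No polynomial-time attack improves the constant unless $\mathrm{P}=\mathrm{NP}$, whereas for a fixed number of classes the optimum can be approached in fully polynomial time. For the passive party, one quadratic program locates the best-worst MSE of an adversary with unlimited computing power in the interval $[\frac{D(\bp)}d-\frac{k-1}{4d},\frac{D(\bp)}d]$.

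Two limitations should be kept in mind. First, the results concern the worst case. An adversary who knows that the true distribution is favorable may do better, and the hard models of Section \ref{cb} are constructed rather than trained on data. Second, the attack of Theorem \ref{scheme} has not been implemented, and the degree of its running time is high even for $k=2$. A version that is fast on practical problem sizes would be of interest.

\end{document}
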